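\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title[Local law and Gaussian fluctuation for H$\beta$E]
{A short proof of the local semicircle law and Gaussian fluctuation
in the bulk of the Hermite $\beta$ ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fix $\beta>0$ and $-2<x<2$. We give a short proof of two known results on the
$n$-point Hermite $\beta$ ensemble. The first is that the semicircle law holds
in probability on the interval $(x\sqrt n,\,x\sqrt n+t_n/\sqrt n)$ whenever
$t_n\to\infty$ and $t_n=o(n)$. The second is that the number of points above
$x\sqrt n$, centered by the semicircle law and divided by
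$\sqrt{\log n/(\pi^2\beta)}$, is asymptotically standard normal. These
statements contain both main theorems of Bao and Su. The proof applies one
integration by parts formula to two test functions. It uses no matrix model and
no moment higher than the second.
\end{abstract}

\maketitle

\section{Introduction}

Fix $\beta>0$. The Hermite (or Gaussian) $\beta$ ensemble, H$\beta$E for short,
consists of $n$ random real points $\lambda_1,\dots,\lambda_n$ with density
\begin{equation}\label{eq:density}
\frac1{Z_{n,\beta}}\prod_{i<j}|\lambda_i-\lambda_j|^\beta
\prod_{j=1}^n e^{-\beta\lambda_j^2/4}.
\end{equation}
This is the law of a logarithmic gas in a quadratic well at inverse temperature
$\beta$. For $\beta=1,2,4$ it is the eigenvalue law of the classical Gaussian
matrix ensembles, and Dumitriu and Edelman \cite{DE} realized it for every
$\beta$ by a tridiagonal matrix.

Write $N_n(a,b)$ for the number of points in $(a,b)$. The global semicircle law
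says that, for fixed $a<b$, the ratio $N_n(a\sqrt n,b\sqrt n)/n$ tends in
probability to $\int_a^b\rho_{sc}$, where
\[
\rho_{sc}(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}.
\]
Bao and Su \cite{BS} refined this in two directions, working with the phase
functions that Valk\'o and Vir\'ag \cite{VV} attached to the tridiagonal model.
The purpose of this note is to derive both of their theorems, in a stronger
form, directly from \eqref{eq:density}. The stronger statements are also known,
and our contribution is the proof.

The first result is the local semicircle law. Throughout, $\|\cdot\|_2$ is the
$L^2$ norm of a random variable.

\begin{theorem}\label{th:local}
There is a constant $C$, depending only on $\beta$, such that for all $n\ge1$
and $-2\le a<b\le2$,
\begin{equation}\label{eq:L2}
\Bigl\|N_n(a\sqrt n,b\sqrt n)-n\int_a^b\rho_{sc}(y)\,dy\Bigr\|_2
\le C\log\bigl(2+n(b-a)\bigr).
\end{equation}
Consequently, if $-2<x<2$ is fixed, $t_n\to\infty$ and $t_n/n\to0$, then
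\begin{equation}\label{eq:local}
\frac1{t_n}\,N_n\Bigl(x\sqrt n,\;x\sqrt n+\frac{t_n}{\sqrt n}\Bigr)
\stackrel{P}{\longrightarrow}\rho_{sc}(x).
\end{equation}
\end{theorem}

Theorem 1.1 of \cite{BS} is \eqref{eq:local} in the range
$\sqrt{\log n}\ll t_n\ll\sqrt n$. For $t_n\ge n^\varepsilon$, estimates holding
with very high probability were obtained by Bourgade, Erd\H{o}s and Yau
\cite{BEY} and by Sosoe and Wong \cite{SW}. Najnudel and Vir\'ag
\cite[Theorem 7]{NV} proved \eqref{eq:L2} with the square root of the logarithm,
by a long analysis of the phase functions. Bourgade, Mody and Pain \cite{BMP}
used loop equations to bound all moments of the Stieltjes transform optimally,
down to the microscopic scale. The recent local laws in \cite{BH,BSZ,DLP} build
on their scheme.

The second result describes the fluctuation of the number of points in a
half-line.

\begin{theorem}\label{th:clt}
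For every fixed $-2<x<2$,
\begin{equation}\label{eq:clt}
\frac{N_n(x\sqrt n,\infty)-n\int_x^2\rho_{sc}(y)\,dy}
{\frac1{2\pi}\sqrt{\log n}}
\stackrel{d}{\longrightarrow}\mathcal N\Bigl(0,\frac4\beta\Bigr).
\end{equation}
\end{theorem}

The case $x=0$, where the centering is $n/2$, is Theorem 1.2 of \cite{BS}. The
extension to other $x$ was conjectured there, and it is contained in
\cite[Theorem 1.8]{BMP}. Results of this type begin with Costin and Lebowitz
\cite{CL}. See Gustavsson \cite{G} and O'Rourke \cite{OR} for $\beta=1,2,4$,
Killip \cite{K} for the circular and Jacobi $\beta$ ensembles, and Lambert and
Paquette \cite{LP} for a detailed study of the phase functions of H$\beta$E in
the bulk.

The closest earlier work is \cite{BMP}, and two ideas are taken from it. One is
to test the loop equation against a function of the Stieltjes transform $s$ and
its conjugate, which \cite{BMP} traces to Lee and Schnelli \cite{LS}. The other
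is to prove the central limit theorem for a count smoothed slightly above the
microscopic scale. The results of \cite{BMP} are much more general than ours.
But even for H$\beta$E, their route to \eqref{eq:clt} passes through moment
bounds of all orders, a stability lemma for the equation $m^2+zm+1=0$, a Wegner
estimate deduced from the resulting Gaussian tails, and a mesoscopic version of
Johansson's method \cite{J}. Three observations let us do without these steps.
\begin{enumerate}
\item The rational test function $\overline{(s-m)}/(s+m+z)$ turns the main term
of the loop equation into $|s-m|^2$ exactly. This gives the optimal second
moment bound with no stability argument (Lemma \ref{lem:second}).
\item An elementary inequality for $\arctan$ bounds the contribution of all
scales below the mean spacing by the value of $s$ at a single point
(Lemma \ref{lem:smooth}).
\item Integrated along a vertical segment, the loop equation becomes Stein's
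identity for the smoothed count. Its only nonlinear term is $(s-m)^2$, so the
second moment controls every error (Lemma \ref{lem:stein}).
\end{enumerate}
Stein's method was applied to smooth linear statistics of $\beta$ ensembles in
\cite{LLW,AHMP}. We use it in the form of a differential equation for the
characteristic function, as in Lytova and Pastur \cite{LyP}.

Section 2 derives the loop equation and the second moment bound, and Section 3
deduces the two theorems. None of the results cited above is used in the proofs.

\section{The loop equation}

Put $y_j=\lambda_j/\sqrt n$ and $\partial_j=\partial/\partial y_j$. The density
$p$ of $(y_1,\dots,y_n)$ is proportional to
$\prod_{i<j}|y_i-y_j|^\beta\exp(-\frac{\beta n}4\sum_jy_j^2)$. For $z=x+i\eta$
with $\eta>0$, let
\[
s(z)=\frac1n\sum_{j=1}^n\frac1{y_j-z},\qquad
m(z)=\int\frac{\rho_{sc}(y)}{y-z}\,dy,\qquad
\Delta(z)=n\bigl(s(z)-m(z)\bigr).
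\]
We often omit the argument $z$. The function $m$ has the standard properties
\[
m^2+zm+1=0,\qquad \im m>0,\qquad |m|\le1.
\]
In particular $r=2m+z$ satisfies $r^2=z^2-4$ and $\im r>0$. From the definition
of $s$,
\begin{equation}\label{eq:ward}
0<\im s\le|s|\le\frac1\eta,\qquad
|s'|\le\frac1n\sum_j\frac1{|y_j-z|^2}=\frac{\im s}{\eta}.
\end{equation}
Set $\kappa=2/\beta-1$ and
\begin{equation}\label{eq:Q}
Q(z)=n(s^2+zs+1)+\kappa s'=(s+m+z)\Delta+\kappa s'.
\end{equation}
The following identity is the classical loop equation; see \cite{J,BMP}.

\begin{lemma}\label{lem:loop}
If $F:\R^n\to\mathbb C$ is smooth and bounded, with bounded gradient, then
\begin{equation}\label{eq:loop}
E\bigl[Q(z)F\bigr]=\frac2{\beta n}\,E\sum_{j=1}^n\frac{\partial_jF}{y_j-z}.
\end{equation}
\end{lemma}

\begin{proof}
Let $u_j=1/(y_j-z)$. Since $|t|^{\beta-1}$ is locally integrable and $p$ has a
Gaussian factor, $p$ is absolutely continuous in each variable and
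$\partial_jp\in L^1(\R^n)$. Hence $\sum_j\int\partial_j(Fu_jp)=0$. Using
$(u_i-u_j)/(y_i-y_j)=-u_iu_j$ and $y_ju_j=1+zu_j$, we find, almost everywhere,
\begin{align*}
\frac1p\sum_j\partial_j(u_jp)
&=-\sum_ju_j^2+\beta\sum_{i<j}\frac{u_i-u_j}{y_i-y_j}
  -\frac{\beta n}2\sum_jy_ju_j\\
&=-ns'-\frac\beta2(n^2s^2-ns')-\frac{\beta n^2}2(1+zs)
 =-\frac{\beta n}2\,Q.
\end{align*}
The product rule now gives \eqref{eq:loop}.
\end{proof}

Our first choice of $F$ yields the estimate from which all later ones follow.
For small $\eta$, and apart from the explicit constant, it is the case $q=2$ of
\cite[Remark 1.3]{BMP}.

\begin{lemma}\label{lem:second}
For all $n\ge1$, $|x|\le2$ and $\eta>0$,
\begin{equation}\label{eq:second}
E|\Delta(x+i\eta)|^2\le\frac{\kappa^2+20/\beta}{\eta^2(1+\eta^2)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $w=s+m+z$ and $\theta=1/(1+\eta^2)$. Each of the three terms of $w$ has
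positive imaginary part. So $|w|\ge\eta$ and, by \eqref{eq:ward},
\begin{equation}\label{eq:theta}
\frac{\im s}{|w|}\le\frac{\im s}{\im s+\eta}\le\theta.
\end{equation}
Since $\re(r^2)=x^2-\eta^2-4\le0$, we have
$|r|\le\sqrt2\,\im r\le2\sqrt2\,\im w$. Therefore $|s-m|=|w-r|\le4|w|$.

Apply Lemma \ref{lem:loop} to
\[
F=\overline\Delta/w.
\]
By \eqref{eq:Q}, $QF=|\Delta|^2+\kappa s'F$. Since
$n\,\partial_js=-(y_j-z)^{-2}$,
\[
|\partial_jF|\le\frac1{|y_j-z|^2}\Bigl(\frac1{|w|}+\frac{|s-m|}{|w|^2}\Bigr)
\le\frac5{|w|\,|y_j-z|^2}.
\]
Now \eqref{eq:ward}, \eqref{eq:theta} and $|y_j-z|\ge\eta$ give
\[
|s'F|\le\frac{\theta|\Delta|}\eta,\qquad
\frac1n\sum_j\frac{|\partial_jF|}{|y_j-z|}\le\frac{5\theta}{\eta^2}.
\]
Thus \eqref{eq:loop} implies
\[
E|\Delta|^2\le\frac{|\kappa|\theta}\eta\,E|\Delta|+\frac{10\,\theta}{\beta\eta^2}
\le\frac12E|\Delta|^2+\frac{\kappa^2\theta^2}{2\eta^2}
+\frac{10\,\theta}{\beta\eta^2}.
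\]
As $\Delta$ is bounded and $\theta\le1$, this proves \eqref{eq:second}.
\end{proof}

\section{Proofs of main results}

Let $\nu=\sum_j\delta_{y_j}-n\rho_{sc}(y)\,dy$, a signed measure of total mass
zero. Both theorems concern the centered count
\[
D(x)=N_n(x\sqrt n,\infty)-n\int_x^2\rho_{sc}(y)\,dy
=\frac12\int\sgn(y-x)\,\nu(dy),
\]
where the second equality holds almost surely for each $x\in[-2,2]$. We compare
$\pi D(x)$ with the smoothed count
\[
X(x+i\eta)=\int\arctan\frac{y-x}\eta\;\nu(dy).
\]
Differentiation gives $\partial_xX=-\im\Delta$ and
$\partial_\eta X=-\re\Delta$. Since $X\to0$ as $\eta\to\infty$,
\begin{equation}\label{eq:X}
X(x+i\eta)=\int_\eta^\infty\re\Delta(x+iv)\,dv.
\end{equation}

\medskip\noindent
{\bf Proof of Theorem \ref{th:local}.}
Here $C$ denotes constants that depend only on $\beta$. We first bound the cost
of smoothing.

\begin{lemma}\label{lem:smooth}
For $|x|\le2$ and $\eta\ge1/n$,
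\[
\|\pi D(x)-X(x+i\eta)\|_2\le C\bigl(1+\log(n\eta)\bigr).
\]
\end{lemma}

\begin{proof}
The odd function $\arctan u+u/(1+u^2)$ has derivative $2/(1+u^2)^2$. So for
$u\ne0$,
\[
\Bigl|\frac\pi2\sgn u-\arctan u-\frac u{1+u^2}\Bigr|
=\int_{|u|}^\infty\frac{2\,dv}{(1+v^2)^2}\le\frac\pi{1+u^2}.
\]
Take $z=x+i/n$ and $u=n(y-x)$, so that $\frac1{n(y-z)}=\frac{u+i}{1+u^2}$.
Integrating against $\nu$, we obtain
\[
|\pi D(x)-X(z)|\le|s(z)-m(z)|+\pi\bigl(\im s(z)+\im m(z)\bigr)
\le(1+\pi)\frac{|\Delta(z)|}n+2\pi.
\]
By \eqref{eq:second}, the right side has $L^2$ norm at most $C$. Finally,
\eqref{eq:X}, \eqref{eq:second} and Minkowski's inequality give
$\|X(z)-X(x+i\eta)\|_2\le C\int_{1/n}^\eta dv/v=C\log(n\eta)$.
\end{proof}

Let $\eta=\max(b-a,1/n)$. Since $\partial_xX=-\im\Delta$, \eqref{eq:second}
gives
\[
\|X(a+i\eta)-X(b+i\eta)\|_2\le\int_a^b\|\Delta(x+i\eta)\|_2\,dx\le C.
\]
Together with Lemma \ref{lem:smooth} at $a$ and at $b$, this shows that
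$\|D(a)-D(b)\|_2\le C(1+\log(n\eta))$, which is \eqref{eq:L2}.

For \eqref{eq:local}, take $a=x$ and $b=x+t_n/n$, which is less than $2$ for
large $n$. Then $\frac n{t_n}\int_a^b\rho_{sc}\to\rho_{sc}(x)$ and
$\log(2+t_n)/t_n\to0$. So the convergence in \eqref{eq:local} holds in $L^2$,
and hence in probability. \qed

\medskip\noindent
{\bf Proof of Theorem \ref{th:clt}.}
Constants may now depend on $x$ as well as on $\beta$. Put
\[
\rho=\rho_{sc}(x)>0,\quad \eta_0=\frac{\log n}n,\quad z_0=x+i\eta_0,\quad
X_0=X(z_0),\quad L=\log\frac1{\eta_0},
\]
and let $n$ be so large that $1/n\le\eta_0\le1/4$. By Lemma \ref{lem:smooth},
$\|\pi D(x)-X_0\|_2=O(\log\log n)$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\frac{X_0}{\sqrt{\log n}}\stackrel{d}{\longrightarrow}
\mathcal N\Bigl(0,\frac1\beta\Bigr).
\end{equation}

Note that $\partial_jX_0=\im\frac1{y_j-z_0}$. For $\xi\in\R$, apply
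\eqref{eq:loop} at $z=x+i\eta$ to the real functions $\cos(\xi X_0)$ and
$\sin(\xi X_0)$, take imaginary parts, and integrate over
$2\eta_0\le\eta\le1$. The two identities combine to
\begin{equation}\label{eq:stein}
E\bigl[Ye^{i\xi X_0}\bigr]=\frac{2i\xi}\beta\,E\bigl[\Gamma e^{i\xi X_0}\bigr],
\end{equation}
where
\[
Y=\int_{2\eta_0}^1\im Q(z)\,d\eta,\qquad
\Gamma=\int_{2\eta_0}^1\frac1n\sum_j
\im\frac1{y_j-z}\,\im\frac1{y_j-z_0}\,d\eta.
\]
The next lemma shows that $Y$ is nearly a multiple of $X_0$ and that $\Gamma$ is
nearly constant.

\begin{lemma}\label{lem:stein}
We have $E|Y-2\pi\rho X_0|\le C$ and $E|\Gamma-\pi\rho L|\le C$.
\end{lemma}

\begin{proof}
Let $\eta_0\le\eta\le1$. Since $(2\pi i\rho)^2=x^2-4$ and $\im r>0$,
\begin{equation}\label{eq:r}
|r-2\pi i\rho|=\frac{|z^2-x^2|}{|r+2\pi i\rho|}\le\frac{5\eta}{2\pi\rho}.
\end{equation}
As $r=2m+z$, it follows that $|\im m-\pi\rho|\le C\eta$. Hence, by
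\eqref{eq:second} and $|m|\le1$,
\begin{equation}\label{eq:s}
E|s(z)|\le C,\qquad
E|\im s(z_0)-\pi\rho|\le\frac C{n\eta_0}+C\eta_0\le\frac C{\log n}.
\end{equation}

To treat $Y$, use $s+m+z=r+\Delta/n$ to rewrite \eqref{eq:Q} as
\[
Q-2\pi i\rho\,\Delta=(r-2\pi i\rho)\Delta+\frac{\Delta^2}n+\kappa s'.
\]
Integrate over $2\eta_0\le\eta\le1$. By \eqref{eq:r} and \eqref{eq:second}, the
first two terms on the right contribute at most
$C\int_{2\eta_0}^1(1+\frac1{n\eta^2})\,d\eta\le C$ in $L^1$. The third
integrates to $-i\kappa\,(s(x+i)-s(x+2i\eta_0))$, which is bounded in $L^1$ by
\eqref{eq:s}. Taking imaginary parts, we get
\[
E\Bigl|Y-2\pi\rho\int_{2\eta_0}^1\re\Delta(z)\,d\eta\Bigr|\le C.
\]
By \eqref{eq:X}, this last integral differs from $X_0$ by the integral of
$\re\Delta$ over $[\eta_0,2\eta_0]\cup[1,\infty)$, which is bounded in $L^1$ by
\eqref{eq:second}. This proves the first bound.

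To treat $\Gamma$, use the partial fraction identity
\[
\frac\eta{u^2+\eta^2}\cdot\frac{\eta_0}{u^2+\eta_0^2}
=\frac{\eta\eta_0}{\eta^2-\eta_0^2}
\Bigl(\frac1{u^2+\eta_0^2}-\frac1{u^2+\eta^2}\Bigr)
\]
with $u=y_j-x$. It gives
\[
\Gamma=\im s(z_0)\int_{2\eta_0}^1\frac{\eta\,d\eta}{\eta^2-\eta_0^2}
-\int_{2\eta_0}^1\frac{\eta_0\,\im s(z)}{\eta^2-\eta_0^2}\,d\eta.
\]
The first integral equals $L+O(1)$. By \eqref{eq:s}, the second has $L^1$ norm
at most $C\int_2^\infty dv/(v^2-1)\le C$. Since $L\le\log n$, the second
estimate in \eqref{eq:s} completes the proof.
\end{proof}

Let $\varphi(\xi)=Ee^{i\xi X_0}$, so that $\varphi'(\xi)=iE[X_0e^{i\xi X_0}]$.
Inserting Lemma \ref{lem:stein} into \eqref{eq:stein} and dividing by
$2\pi\rho$, we obtain
\[
\Bigl|\varphi'(\xi)+\frac L\beta\,\xi\,\varphi(\xi)\Bigr|\le C,
\qquad|\xi|\le1.
\]
Multiply by $e^{L\xi^2/(2\beta)}$ and integrate from $0$. Since $\varphi(0)=1$,
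\[
\bigl|\varphi(\xi)-e^{-L\xi^2/(2\beta)}\bigr|
\le C\int_0^{|\xi|}e^{-L(\xi^2-v^2)/(2\beta)}\,dv\le C|\xi|,\qquad|\xi|\le1.
\]
As $L/\log n\to1$, we conclude that
$\varphi(t/\sqrt{\log n})\to e^{-t^2/(2\beta)}$ for every $t\in\R$. L\'evy's
continuity theorem gives \eqref{eq:goal}, and with it \eqref{eq:clt}. \qed

\medskip\noindent
{\bf Concluding remarks.}
The argument is short partly because it asks for little. The bound
\eqref{eq:L2} adds the contributions of different scales by the triangle
inequality, so it does not reach the square root in \cite{NV}. Theorem
\ref{th:clt} asserts convergence in law only, and its proof divides by
$\rho_{sc}(x)$, so it says nothing at the edges $x=\pm2$. The quadratic
potential enters through the identity $y_ju_j=1+zu_j$, which makes $Q$ a
function of $s$ and $s'$ alone. For tail bounds, energies near the edge, joint
fluctuations and other potentials, we refer to \cite{BMP}.

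\end{document}
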